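# Randomized Non-Convex Optimization under Matrix Smoothness: The Price of Three Outlying Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many value-and-gradient queries a randomized method needs to reach $\|\nabla f\|\le\varepsilon$ in the Euclidean norm. The objective is non-convex, has initial gap $\Delta$, and has a known smoothness matrix with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let $\mu$ be the larger of $\lambda_4$ and a constant multiple of $\varepsilon^2/\Delta$, assume $\lambda_3\ge2\mu$, and put $\beta=\log(\lambda_1/\mu)/\log(\lambda_2/\mu)$. We give an algorithm whose cost, up to logarithms, is

$$\frac{\sqrt{\lambda_2\lambda_3}\,\Delta}{\varepsilon^2}\left(\frac{\mu}{\lambda_3}\right)^{1/(\beta+11)}.$$

We prove a lower bound of the same form, with $\max\{2,\beta-7\}$ in place of $\beta+11$, in two regimes: when $\lambda_4$ is negligible, which includes dimension three, and when $\lambda_4$ has large multiplicity. The lower bound holds even when the Hessian is bounded on both sides. In these regimes the largest eigenvalue therefore acts through the exponent of the optimal rate, and no finite combination of monomials in the eigenvalues describes that rate.

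## 1 Introduction

We consider the problem $\min_{x\in\mathbb R^d}f(x)$, where $d\ge3$ and $f$ is differentiable and possibly non-convex. The goal is an *$\varepsilon$-stationary point*, meaning a point with $\|\nabla f(x)\|\le\varepsilon$. We make two assumptions.

**Assumption 1.** $f(0)-\inf f\le\Delta$.

**Assumption 2 (Matrix smoothness).** For a known $\mathbf L\succ0$ and all $x,y\in\mathbb R^d$,

$$f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12\langle\mathbf L(x-y),x-y\rangle .$$

Li, Karagulyan and Richtárik [15] analyzed det-CGD, a compressed gradient method with a matrix stepsize $\mathbf D$, in this setting. It replaces the constant $\lambda_1=\lambda_{\max}(\mathbf L)$ of gradient descent by $\det(\mathbf L)^{1/d}$. However, it measures the gradient in a norm that depends on $\mathbf D$, and they point out that this does not give Euclidean stationarity. Their stepsize conditions imply $\mathbf D\preceq\mathbf L^{-1}$, so converting their bound to the Euclidean norm brings $\lambda_1$ back.

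This leaves the question of how much a smoothness matrix helps when the norm is fixed in advance. We study it for arbitrary randomized algorithms and obtain nearly matching bounds for spectra with three outliers.

### 1.1 Related work

For $\mathbf L=\mathbf I$ and $\Delta=1$, the rate $\varepsilon^{-2}$ is optimal in high dimension [6]. The complexity is logarithmic for $d=1$ [7]. For $d=2$, $O(1/\varepsilon)$ queries suffice [12], by a method that builds on [4, 19].

Zhou, Liu and Suzuki [20] proved the randomized $\Omega(\varepsilon^{-2})$ bound for $d\ge7$. Ou, Paudice and Wang [17] showed that exponent two first appears at $d=6$, and that the randomized exponent for $d=3$ is $(\sqrt{13}-1)/2$. These results concern scalar smoothness.

Smoothness matrices are used for compression in [14, 15, 18]. Doikov, Stich and Jaggi [9] remove leading eigenvalues from non-convex rates, assuming a Lipschitz Hessian and access to its approximate leading eigenvectors. In convex optimization, [8] removes the worst block smoothness constant through exact block minimization. We assume neither kind of access.

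Several ingredients of our proofs come from earlier work.

- The upper bound uses separators [16], cut-and-flow [4], and sampling before descent [2]. Sampling is also used to limit the number of low grid cells in [17].
- The lower bound uses unpredictable paths [3, 4, 11] and a coupling of paths with a common prefix [1, 17].
- Nested rooms appear in [17, 20], and a well whose width follows its depth appears in [20].
- The passage to high dimension adapts the chain of hidden directions in [6].

What is new is the exchange, at every scale, between the number of queries and the thickness of a region along the top eigenvector. We prove it in both directions.

### 1.2 Contributions

- We give a randomized algorithm with the rate in the abstract (Theorem 1). It improves on $\lambda_1\Delta/\varepsilon^2$ by a power of $\lambda_1/\mu$, up to logarithms, and its gradients can be sketched.
- We prove a lower bound for all randomized algorithms (Theorem 2). When $\lambda_4$ is negligible or has large multiplicity, it matches the upper bound up to logarithms and an additive constant in $\beta$.
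- In both regimes, raising $\lambda_1$ to higher and higher powers keeps making the problem polynomially harder. Yet the cost never exceeds $\sqrt{\lambda_2\lambda_3}\,\Delta/\varepsilon^2$, up to logarithms.

### 1.3 Preliminaries

We choose coordinates with $\mathbf L=\operatorname{Diag}(\lambda_1,\dots,\lambda_d)$, and set $\lambda_4=0$ if $d=3$. Throughout, $\mu$ is a reference level with $0<\mu\le\min\{\lambda_3,\lambda_2/2\}$, and

$$\kappa_i=\frac{\lambda_i}{\mu},\qquad \beta=\frac{\log\kappa_1}{\log\kappa_2}\ge1,\qquad \Lambda=\sqrt{\kappa_2\kappa_3},\qquad \nu=\sqrt{\kappa_2/\kappa_3}.$$

A query returns $(f(x),\nabla f(x))$, and the output counts as a query. Let $N$ be the smallest budget with which a randomized algorithm finds an $\varepsilon$-stationary point with probability at least $1/2$ for every $f$ satisfying Assumptions 1 and 2. Let $N^\pm\le N$ be the same quantity for the subclass of $C^2$ functions with $-\mathbf L\preceq\nabla^2f\preceq\mathbf L$.

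The letter $C$ denotes absolute constants. The symbol $\tilde O$ hides fixed powers of $\log(2\kappa_1)$, and $\tilde\Omega$ hides fixed powers of $\log(2\kappa_2)$.

For a weighted norm $\|\cdot\|_{\mathbf Q}$, apply our results to $f(\mathbf Q^{1/2}x)$, whose smoothness matrix is $\mathbf Q^{1/2}\mathbf L\mathbf Q^{1/2}$.

## 2 The algorithm

We handle the three leading coordinates by a search that uses only function values.

**Proposition 1.** Under Assumption 2, there is a randomized routine Search that maps $x$ to a point $y\in x+\operatorname{span}(e_1,e_2,e_3)$ with $f(y)\le f(x)$ such that, on every run,

$$f(y)\le f(x)-\frac{\varepsilon^2}{72\mu}\qquad\text{or}\qquad\max_{i\le3}|\partial_if(y)|\le\frac\varepsilon2 .$$

It uses $\tilde O\big(\Lambda\kappa_3^{-1/(\beta+11)}\big)$ function values in expectation.

The subscript "tail" refers to coordinates $4,\dots,d$. Starting from $x^0=0$, we alternate Search with a det-CGD2 step [15] on the tail:

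$$y^k=\mathrm{Search}(x^k),\qquad x^{k+1}=y^k-\mu^{-1}\mathbf T^k\nabla_{\rm tail}f(y^k).\tag{1}$$

The sketches $\mathbf T^k$ are symmetric, are drawn afresh at each step, and satisfy

$$\mathbb E[\mathbf T^k]=\mathbf I,\qquad\mathbb E[\mathbf T^k\mathbf L_{\rm tail}\mathbf T^k]\preceq\mu\mathbf I.\tag{2}$$

The identity is allowed whenever $\mu\ge\lambda_4$.

## 3 Main results

**Theorem 1.** Suppose that Assumptions 1 and 2 and condition (2) hold, with $\mu\ge\lambda_4$. Then the iterates (1) satisfy

$$\frac1K\sum_{k=0}^{K-1}\mathbb P\big(\|\nabla f(y^k)\|>\varepsilon\big)\le\frac{72\mu\Delta}{K\varepsilon^2}.$$

If also $\mu\ge\varepsilon^2/\Delta$, then

$$N=\tilde O\left(\frac{\sqrt{\lambda_2\lambda_3}\,\Delta}{\varepsilon^2}\,\kappa_3^{-1/(\beta+11)}\right).$$

**Theorem 2.** There is an absolute constant $C_0\ge1$ such that

$$N^\pm=\tilde\Omega\left(\frac{\sqrt{\lambda_2\lambda_3}\,\Delta}{\varepsilon^2}\,\kappa_3^{-1/\max\{2,\beta-7\}}\right)$$

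in each of the following cases:

- (i) $\mu=C_0\varepsilon^2/\Delta$;
- (ii) $\mu\ge C_0\varepsilon^2/\Delta$, and $\mathbf L$ has at least $\frac{\mu\Delta}{\varepsilon^2}\log\frac{\lambda_2\Delta}{\varepsilon^2}$ eigenvalues that are at least $\mu$.

Together the two theorems give the following.

**Corollary 1.** Let $\mu=\max\{\lambda_4,C_0\varepsilon^2/\Delta\}$ and $\lambda_3\ge2\mu$. Suppose that $\lambda_4\le C_0\varepsilon^2/\Delta$, or that $\lambda_4$ has multiplicity at least $\frac{\lambda_4\Delta}{\varepsilon^2}\log\frac{\lambda_2\Delta}{\varepsilon^2}$. Then, up to logarithmic factors, each of $N$ and $N^\pm$ has the form

$$\frac{\sqrt{\lambda_2\lambda_3}\,\Delta}{\varepsilon^2}\left(\frac\mu{\lambda_3}\right)^{1/\beta'},\qquad\max\{2,\beta-7\}\le\beta'\le\beta+11 .$$

In the second regime $\mu=\lambda_4$, so the logarithmic factors do not depend on $\varepsilon$.

*Table 1. Query complexities, with $\Delta/\varepsilon^2$ and logarithms omitted.*

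| Method or bound | Norm | Complexity |
|---|---|---|
| Gradient descent | Euclidean | $\lambda_1$ |
| Uncompressed det-CGD [15] | depends on $\mathbf D$ | $\det(\mathbf L)^{1/d}$ |
| Theorem 1 | Euclidean | $\sqrt{\lambda_2\lambda_3}\,(\mu/\lambda_3)^{1/(\beta+11)}$ |
| Theorem 2 (lower bound, cases i and ii) | Euclidean | $\sqrt{\lambda_2\lambda_3}\,(\mu/\lambda_3)^{1/\max\{2,\beta-7\}}$ |

The core of Theorem 2 is a three-dimensional construction.

**Proposition 2.** There are a random $C^2$ function $F$ on $\mathbb R^3$ and a fixed $C^2$ function $F_0\ge0$ with the following properties.

- (a) $F_0(0)$, $\|\nabla F_0\|$ and $|F-F_0|$ are at most $C$. Both Hessians lie between $\pm C\operatorname{Diag}(\kappa_1,\kappa_2,\kappa_3)$.
- (b) If $\|\nabla F(x)\|\le0.1$, then $F(x)<-0.9$.
- (c) For some $N_0=\tilde\Omega\big(\Lambda\kappa_3^{-1/\max\{2,\beta-7\}}\big)$ with $N_0\le\kappa_2$, an algorithm with at most $N_0$ queries sees a value below $-0.7$ with probability at most $1/8$.

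## 4 Leveraging the spectrum

**Where the exponent comes from.** Here is an informal account. Cutting across the top eigenvector costs about $\Lambda$ queries per call of Search. To save a factor $B$, we use $m\approx\log\kappa_3/\log B$ scales, with budgets ranging geometrically from about $\nu$ to about $\Lambda$.

A budget of $Q$ random samples lets the algorithm handle a slab about $Q$ times thicker. Conversely, a slab can be hidden from $Q$ queries inside one that is $Q$ times thicker. The product of the budgets is about $\kappa_2^{m/2}$, and the available range of thicknesses is about $\sqrt{\kappa_1}$. Both bounds therefore lead to $m\approx\beta$.

**The rate is not given by monomials.** In Corollary 1, take $\kappa_2=\kappa_3=\kappa$ and $\kappa_1=\kappa^\beta$, and let $\kappa\to\infty$. In units of $\mu\Delta/\varepsilon^2$, the exponent of $\kappa$ is $1-1/\beta+O(\beta^{-2})$. Sums, minima and maxima of finitely many monomials give exponents that are affine in $\beta$ for large $\beta$, so none of them gives this rate.

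The determinant rate is also unattainable in the Euclidean norm. As the multiplicity of $\lambda_4=\mu$ grows, $\det(\mathbf L)^{1/d}$ tends to $\mu$, while the lower bound stays at least $\tilde\Omega(\sqrt{\lambda_2\mu}\,\Delta/\varepsilon^2)$.

**Compression.** Use the Bernoulli sketch of [15], keeping coordinate $i\ge4$ with probability $\lambda_i/\mu$. It satisfies (2) with equality. Besides function values, the algorithm then reads only $O(\sum_{i\ge4}\lambda_i\,\Delta/\varepsilon^2)$ gradient coordinates in expectation.

## 5 Conclusion

### 5.1 Limitations

We determine $\beta'$ only up to an additive constant. For small $\beta$ this gives the order of the exponent but not its value, and [17] is sharper when $\mathbf L=\mathbf I_3$. Outside the two regimes of Corollary 1, we do not claim that Theorem 1 is tight. The algorithm needs $\mathbf L$ and exact function values, and we have not tested it numerically.

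### 5.2 Future work

It remains to find the exact exponent and to treat more than three outliers. A formula for all spectra would include the randomized isotropic cases $d=4,5$, which [17] leaves open.

## References

1. S. Aaronson. Lower bounds for local search by quantum arguments. *SIAM J. Comput.*, 2006.
2. D. Aldous. Minimization algorithms and random walk on the d-cube. *Ann. Probab.*, 1983.
3. I. Benjamini, R. Pemantle, Y. Peres. Unpredictable paths and percolation. *Ann. Probab.*, 1998.
4. S. Bubeck, D. Mikulincer. How to trap a gradient flow. *COLT*, 2020.
5. K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
6. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
7. S. Chewi, S. Bubeck, A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. *ALT*, 2023.
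8. J. Diakonikolas, L. Orecchia. Alternating randomized block coordinate descent. *ICML*, 2018.
9. N. Doikov, S. Stich, M. Jaggi. Spectral preconditioning for gradient methods on graded non-convex functions. arXiv:2402.04843.
10. Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.
11. O. Häggström, E. Mossel. Nearest-neighbor walks with low predictability profile and percolation in 2+ε dimensions. *Ann. Probab.*, 1998.
12. A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157.
13. A. Yao. Probabilistic computations: toward a unified measure of complexity. *FOCS*, 1977.
14. H. Li, A. Karagulyan, P. Richtárik. Variance reduced distributed non-convex optimization using matrix stepsizes. arXiv:2310.04614.
15. H. Li, A. Karagulyan, P. Richtárik. Det-CGD: Compressed gradient descent with matrix stepsizes for non-convex optimization. arXiv:2305.12568.
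16. D. Llewellyn, C. Tovey, M. Trick. Local optimization on graphs. *Discrete Appl. Math.*, 1989.
17. W. Ou, A. Paudice, X. Wang. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959.
18. M. Safaryan, F. Hanzely, P. Richtárik. Smoothness matrices beat smoothness constants. arXiv:2102.07245.
19. S. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 1993.
20. H. Zhou, C. Liu, T. Suzuki. Gradient descent is optimal for nonconvex optimization when d ≥ 7. arXiv:2612.39689.

# Appendix

## A Upper bound

In Sections A.1–A.4 we rescale $f$ and $x$ so that $\mu=1$ and $\varepsilon=6$. Search works with the function

$$u\mapsto f(x+u)+\tfrac12\|u\|^2,\qquad u\in\operatorname{span}(e_1,e_2,e_3),\tag{3}$$

on the lattice $[-1,1]^3\cap\prod_is_i\mathbb Z$, where $s_i=1/\lceil\kappa_i\rceil$.

### A.1 Three tools

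A *box* is a product of lattice intervals. A *layer* in direction $i$ is the part of a box on which coordinate $i$ is fixed.

A *problem* $(\varphi,\mathcal B,p)$ consists of a box $\mathcal B$, a point $p\in\mathcal B$, and a function $\varphi$ such that $\varphi(x)-2\sum_i\kappa_ix_i^2$ is concave.

A point $y\in\mathcal B$ is a *$\tau$-minimum* if $\varphi(y')\ge\varphi(y)-\tau s_i$ for every neighbor $y'=y\pm s_ie_i$ in $\mathcal B$. To *gain $h$* means to return a point $y\in\mathcal B$ with $\varphi(y)\le\varphi(p)$ that is a minimum or satisfies $\varphi(y)\le\varphi(p)-h$. We account for the tolerance $\tau$ below.

**Localization.** Put $\eta=1/(2\log_2\kappa_2+2)$. Take $S\subseteq\{2,3\}$ and a radius $r$ with $r\ge1/\kappa_i$ for $i\in S$. Define

$$\psi(x)=\varphi(x)+\frac\eta{2r}\sum_{i\in S}(x_i-p_i)^2,\qquad\mathcal B'=\{x\in\mathcal B:|x_i-p_i|\le2r\text{ for }i\in S\}.$$

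Gaining $\eta r/2$ in $(\psi,\mathcal B',p)$ gains $\eta r/2$ in $(\varphi,\mathcal B,p)$. This is clear if $\psi$ drops by that amount. Suppose instead that a $\tau$-minimum $y$ is returned. If $|y_i-p_i|\ge r$ for some $i\in S$, the penalty gives the required drop of $\varphi$. Otherwise all neighbors of $y$ in $\mathcal B$ lie in $\mathcal B'$, and $y$ is a $(\tau+2\eta)$-minimum of $\varphi$.

Localizations will be nested at most $\log_2\kappa_2+1$ deep. Each adds $2\eta$ to the tolerance and at most $\eta\kappa_i$ to the curvature in direction $i$. Since (3) has curvature at most $2\kappa_i$, all our functions satisfy the concavity condition, and the final tolerance is at most $1$.

**Nets.** A *$\delta$-net* of a lattice interval in direction $i$ consists of its endpoints and every $g$-th point, where $g=\max\{1,\lfloor\sqrt{\delta/(2\kappa_i)}/s_i\rfloor\}$. An interval of length $a$ meets $O(1+a\sqrt{\kappa_i/\delta})$ cells of this net.

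On a layer we use the product net. By concavity, linear interpolation overestimates $\varphi$ at a lattice point by at most $\delta/4$ per direction. Hence, on every cell,

$$\varphi\ge\min_{\text{corners}}\varphi-\delta/2.\tag{4}$$

**Cuts.** To *scan* a layer $W$ with accuracy $\delta$ is to find $p'\in\mathcal B$ with $\varphi(p')\le\varphi(p)$ and $\varphi(p')<\min_W\varphi+\delta$. By (4), it suffices to query a $\delta$-net.

A *cut* is a scan followed by gaining $\delta$ from $p'$. It finds either a minimum or a point $y$ strictly below all of $W$. In the second case we continue from $y$ and keep only the layers strictly on its side of $W$. A minimum found later in the smaller box is also a minimum in the larger one.

If the box has $n$ layers, we always cut at a *central* layer, which leaves at most $3n/4$ layers on each side. At least $n/2$ layers are central. The box never becomes empty, so repeated cuts in one direction find a minimum within $J=O(\log(2\kappa_1))$ cuts.

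### A.2 A deterministic subroutine

**Lemma 1.** Suppose that $\mathcal B$ has a single value of $x_3$ and has $x_2$-width at most $4r$, where $r\ge1/\kappa_2$. Then a minimum with value at most $\varphi(p)$ can be found with $S(r)=\tilde O(\sqrt{\kappa_2r})$ values.

*Proof.* We cut in direction 1.

Suppose first that $r<4J^2/\kappa_2$. Query a central layer and its adjacent layers completely. Move to the best of these points and the current point, preferring the central layer in a tie. This gives a minimum or a point strictly below the central layer, so it serves as a cut. The total cost is $O(J^3)$.

Otherwise put $r'=r/(4J^2)$ and $\delta=\eta r'/2$. Scan with a $\delta$-net. Gain $\delta$ by localizing coordinate 2 with radius $r'$ and recursing. Then

$$S(r)\le CJ^2\sqrt{\kappa_2r/\eta}+JS(r').$$

Dividing by $\sqrt{\kappa_2r}$ gives

$$\frac{S(r)}{\sqrt{\kappa_2r}}\le CJ^2\eta^{-1/2}+\frac12\,\frac{S(r')}{\sqrt{\kappa_2r'}},$$

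which proves the claim. ∎

**Lemma 2.** In any problem, one can gain $h$ with $\tilde O(\nu+\Lambda h)$ values.

*Proof.* Freeze $x_3$, localize coordinate 2 with radius $1/\kappa_3$, and apply Lemma 1. At cost $\tilde O(\nu)$, this lowers $\varphi$ by $\eta/(2\kappa_3)$ or finds a minimum within the plane.

In the second case, inspect the neighbors in direction 3. If one is lower by more than $\eta s_3\ge\eta/(2\kappa_3)$, move there. Otherwise the point is a minimum in $\mathcal B$. At most $\lceil2\kappa_3h/\eta\rceil$ repetitions are needed, and $\nu\kappa_3=\Lambda$. ∎

This routine nests at most $1+\log_2(\kappa_2/\kappa_3)$ localizations.

### A.3 The randomized recursion

Set $m=\lceil\beta\rceil+10$ and $B=\lfloor\kappa_3^{1/m}\rfloor$, and assume for now that $B\ge2$. For $3\le j\le m$, define

$$r_j=B^{j-m},\qquad h_j=\eta r_j/2,\qquad Q_j=\Lambda r_j/B.$$

Note that $\kappa_3r_j\ge B^3$. Define thicknesses by

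$$w_3=2/\sqrt{\kappa_1\kappa_3},\qquad w_j=w_{j-1}\max\{1,Q_j/B^4\}.$$

**Lemma 3.** Suppose that $\mathcal B$ has $x_1$-width at most $w_j$ and other widths at most $4r_j$. Then one can gain $h_j$ at expected cost $E_j\le j\cdot\tilde O(Q_j)$.

*Proof.* For $j=3$, cut in direction 2 with $\delta=r_3/B\ge1/\kappa_3$. A $\delta$-net of a layer has $O(1)$ points in direction 1. A scan therefore costs $O(\sqrt{\kappa_3r_3B})=O(Q_3)$. Gaining $\delta$ costs $\tilde O(Q_3)$ by Lemma 2. After at most $J$ cuts we have a minimum.

For $j\ge4$, write $r=r_{j-1}$ and $h=h_{j-1}$. We stop whenever we obtain a minimum of $(\varphi,\mathcal B)$.

*Sampling.* For each power of two $k\le B$, fix a $kh$-net of the $(x_2,x_3)$ cross-section. Let $G_k$ be the union of its copies in all layers in direction 1. Put

$$a_k=\frac{\Lambda r^2}{kh}=\tilde O(Q_j/k).$$

Since $kh\le Br\le\kappa_3r^2$, the net has $O(B^2a_k)$ points per layer, and a square of side $4r$ meets $O(a_k)$ of its cells.

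Query $\lceil Q_j\rceil$ independent uniform points from each $G_k$. Move to the best of these points and $p$, and call its value $v$. Call a point of $G_k$ *low* if its value is strictly below $v$. One more uniform sample would be strictly below all earlier ones with probability at most $1/Q_j$. The number $X_k$ of low points therefore satisfies

$$\mathbb EX_k\le\frac{|G_k|}{Q_j}\le C\,\frac{w_j}{s_1}\,\frac{B^2a_k}{Q_j}.\tag{5}$$

Now gain $h$ by Lemma 2. The cost so far is $\tilde O(Q_j)$.

*Rounds.* Round $i=1,\dots,B-1$ starts at a value at most $v-ih$. It localizes coordinates 2 and 3 with radius $r$, which gives a function $\psi\ge\varphi$ and a smaller box.

While the $x_1$-width exceeds $w_{j-1}$, cut at a uniformly random central layer in direction 1, with $\delta=h/B$. Then gain $h$ using level $j-1$. By localization, each round gains $h$ for $\varphi$. The total gain is $Bh=h_j$.

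*The cost of a cut.* Let $k$ be the largest power of two with $k\le i$. To scan a layer, query $\varphi$ at the corners of the $O(a_k)$ cells of $G_k$ that meet the smaller box.

If a cell has no low corner, (4) gives $\psi\ge\varphi>v-ih$ on that cell. This exceeds the current value of $\psi$, so the cell can be ignored. In each remaining cell, query $\psi$ on a $\delta$-net of its intersection with the box. That takes $O(kh/\delta)=O(B^2)$ values per cell.

Cuts occur only if $w_j/w_{j-1}=Q_j/B^4$. The layer is uniform among at least $w_{j-1}/(2s_1)$ candidates. By (5), it contains $O(a_k/B^2)$ low points in expectation, and each is a corner of at most four cells. Thus a scan costs $O(a_k)=\tilde O(Q_j/i)$ in expectation. Gaining $\delta$ costs $\tilde O(Q_j/B)$ by Lemma 2.

There are at most $J$ cuts per round. Summing over $i$ gives

$$E_j\le BE_{j-1}+\tilde O(Q_j),$$

with a hidden factor independent of $j$. Since $Q_j=BQ_{j-1}$, the claim follows. ∎

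Because $B\ge2$, we have $m\le\log_2\kappa_3$. The total nesting depth is therefore at most $\log_2\kappa_2+1$, as required in Section A.1.

### A.4 Proof of Proposition 1

Suppose that $B\ge2$. Since $Q_j/B^4\ge\nu\kappa_3^{(j-5)/m}$,

$$\frac{w_m}{w_3}\ge\nu^{m-5}\kappa_3^{(m-5)(m-4)/(2m)}\ge\kappa_2^{(m-9)/2}\ge\sqrt{\kappa_1\kappa_3}.$$

Hence $w_m\ge2$, and Lemma 3 applies to the whole lattice. Running it $\lceil1/\eta\rceil$ times gains $1/2$ for the function (3), starting from $u=0$, at expected cost $\tilde O(\Lambda/B)$. If $B=1$, Lemma 2 gives the same bound. In both cases $B\ge\frac12\kappa_3^{1/(\beta+11)}$.

Let $u$ be the returned point and $y=x+u$. Then $f(y)\le f(x)$. If (3) dropped by $1/2$, or if $u$ lies on the boundary of the cube, then $f(y)\le f(x)-1/2$.

Otherwise $u$ is an interior $1$-minimum. Writing $\varphi$ for (3), we get

$$-s_i\le\varphi(u\pm s_ie_i)-\varphi(u)\le\pm s_i\partial_i\varphi(u)+\kappa_is_i^2.$$

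So $|\partial_i\varphi(u)|\le2$ and $|\partial_if(y)|\le3$. This is the claim for $\mu=1$ and $\varepsilon=6$. ∎

### A.5 Proof of Theorem 1

As in [15], Assumption 2 and (2) give

$$\mathbb E[f(x^{k+1})\mid y^k]\le f(y^k)-\frac{\|\nabla_{\rm tail}f(y^k)\|^2}{2\mu}.$$

Suppose that $\|\nabla f(y^k)\|>\varepsilon$. By Proposition 1, either Search has lowered $f$ by $\varepsilon^2/(72\mu)$, or $\|\nabla_{\rm tail}f(y^k)\|^2>\varepsilon^2/4$. Therefore

$$\mathbb Ef(x^{k+1})\le\mathbb Ef(x^k)-\frac{\varepsilon^2}{72\mu}\,\mathbb P\big(\|\nabla f(y^k)\|>\varepsilon\big).$$

Summing over $k$ proves the first claim.

For the second, take $K=\lceil288\mu\Delta/\varepsilon^2\rceil$ and output a uniformly chosen $y^k$. Abort if the cost exceeds four times the bound on its expectation. Each kind of failure has probability at most $1/4$. ∎

## B Lower bound in three dimensions

### B.1 A family of landscapes

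Write $x=(t,z)$ with $z=(z_2,z_3)$, and call $t$ the time. Put $h=1/(100\kappa_3)$ and $\hat\kappa_i=10^6\kappa_i$, and define

$$b(t)=\sqrt{h^2+t^2},\qquad\chi(z)=\sum_{i=2,3}\sqrt{z_i^2+\hat\kappa_i^{-2}},\qquad F_0=b+\chi.$$

Fix two smooth functions.

- The function $e$ vanishes for $t\le-2h$ and is constant for $t\ge3h$. It satisfies $0\le e'\le2$ and $|e''|\le C/h$, with $e'=2$ on $[-h,2h]$. In particular $0\le e\le10h$.
- The function $\phi$ is concave, with $\phi(s)=s$ for $s\le1/2$ and $\phi(s)=1$ for $s\ge3/2$.

A *state* $\theta=(a,c,u,\gamma)$ describes a cone with height $a$ and center $c\in\mathbb R^2$, and a well with depth $u$ and center $\gamma\in\mathbb R^2$. For a smooth curve $\theta(t)$, set

$$A=h+a+u+e(t)+\chi(z-c),\qquad Z=\tfrac12\sum_{i=2,3}\hat\kappa_i(z_i-\gamma_i)^2,$$

$$F(t,z)=b(t)-e(t)-u+A\,\phi(Z/A).$$

Where $Z\ge\frac32A$, the value and gradient of $F$ equal those of the *cone function*

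$$b(t)+h+a+\chi(z-c),\tag{6}$$

which does not involve the well.

Call the curve *admissible* if it has the following properties.

1. It is bounded by $C$ and constant on each side of $[h,2h]$, with $u(h)=0$ and $u(2h)=1$.
2. It satisfies $a+u\ge0$ and $u'\ge4\|\gamma'\|_1$.
3. Each time $t$ is *closed*, meaning $c=\gamma$, or *open*, meaning $t\ge h$ and $a'\ge\|c'\|_1+u'$.
4. For some $V\ge1$ with $\kappa_2V^2\le\kappa_1$, it satisfies $\|\theta'\|\le CV$ and $\|\theta''\|\le CV^2\sqrt{\kappa_2}$.

**Lemma 4.** An admissible curve gives properties (a) and (b) of Proposition 2. Moreover, $F\ge-u-0.1$.

*Proof.* The last claim holds because $A\ge h$ and $e\le0.1$.

Put $s=Z/A$, $\omega=\phi'(s)$ and $\alpha=\phi(s)-s\phi'(s)$. Both $\alpha$ and $\omega$ lie in $[0,1]$. Evaluating the tangent to $\phi$ at $3/2$ gives $\alpha\ge1-\frac32\omega$. Differentiating,

$$\nabla F=\nabla(b-e-u)+\alpha\nabla A+\omega\nabla Z,$$

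$$\nabla^2F=\nabla^2(b-e-u)+\alpha\nabla^2A+\omega\nabla^2Z+\frac{\phi''(s)}A(\nabla Z-s\nabla A)(\nabla Z-s\nabla A)^\top.$$

*Property (a).* Where $s\le3/2$, we have $A\le C+C\sqrt Z$, so $A$, $Z$ and $z$ are bounded. Together with (6), this bounds $F-F_0$.

Give $t$ the index 1. By condition 4, the $(i,j)$ entries of the first three Hessian terms are at most $C\sqrt{\kappa_i\kappa_j}$ in absolute value. Here we use that $\|\nabla_zZ\|\le C\sqrt{\kappa_2}$ wherever $\omega\ne0$.

Where $\phi''(s)\neq0$, both $|\partial_iZ|$ and $|\partial_iA|$ are at most $C\sqrt{\kappa_iA}$, because $Z\le\frac32A$ and $\kappa_3A\ge1/100$. So the fourth term obeys the same entrywise bound. This gives the Hessian bound for $F$. The claims about $F_0$ follow from its formula.

*Property (b).* Suppose that $\|\nabla F\|\le0.1$. Let $\dot F$ be the derivative along $(1,\gamma')$, so that $|\dot F|\le0.1(1+u')$. The derivative of $Z$ along this vector is zero.

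Assume first that $s>1/2$. Then $\|\nabla_zZ\|^2\ge2\hat\kappa_3Z\ge10^4$. Since $\|\nabla\chi\|\le\sqrt2$, we get $\omega\le0.016$ and hence $\alpha\ge0.97$.

At an open time, $b'\ge0.7$, and so

$$\dot F\ge b'-(1-\alpha)(e'+u')+\alpha\big(a'-\|c'\|_1-\|\gamma'\|_1\big)\ge0.6(1+u').$$

At a closed time, some $i$ has $\hat\kappa_i|z_i-\gamma_i|\ge70$. The derivatives $\partial_iA$ and $\partial_iZ$ then have the same sign, and $|\partial_iA|\ge0.99$. Hence $|\partial_iF|>0.9$. Both cases are impossible.

Thus $s\le1/2$ and $\dot F=b'-e'-u'$. This is at most $-0.7-u'$ for $t\le2h$, and at least $0.7$ for $t\ge3h$. So $2h<t<3h$ and $u=1$. Finally, $\|\nabla_zZ\|\le0.1$ gives $Z\le h$. Therefore $F\le-1+5h<-0.9$. ∎

### B.2 The random path

Sections B.2–B.4 treat the case $\beta>9$. Put $m=\lfloor\beta\rfloor-7$ and $\ell=\log_2\kappa_2+2$. Let $B$ be the least power of two strictly above $\kappa_3^{1/(m+1)}$. Let $M=2^H$ be the largest power of two not exceeding $\max\{2,\Lambda/(B\ell)\}$. Set

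$$\varrho=\frac1{8M(H+2)}\ge\frac B{C\Lambda}.\tag{7}$$

Draw independent uniform vectors $\xi_{j,l}\in[0,\varrho2^j]^2$, and define

$$\gamma_q=\sum_{j=0}^H\xi_{j,\lfloor q/2^j\rfloor},\qquad0\le q\le M.$$

Let $\sigma_q$ be the largest power of two dividing $q$. Put $u_0=0$ and $u_q=u_{q-1}+16\varrho\sigma_q$. Since $\sum_{q\le2^j}\sigma_q=2^j(j/2+1)$,

$$u_M=1,\qquad u_{M/2}\le\tfrac12,\qquad u_q-u_{q-1}\ge4\|\gamma_q-\gamma_{q-1}\|_1.\tag{8}$$

For $p<q$, let $j$ be the highest binary digit in which $p$ and $q$ differ. Then $\gamma_q$ contains a summand of level $j$ that is absent from $\gamma_0,\dots,\gamma_p$. This summand is uniform on a square of side

$$\varrho2^j\ge\tfrac12\varrho\max\{\sigma_q,q-p\}.\tag{9}$$

### B.3 Nested rooms

A *room* is an integer interval $(i,i+n]\subseteq(0,M]$ with $n$ dividing $i$. The allowed sizes $n$ are $1$ and those of $M,M/B,\dots,M/B^{m-1}$ that are at least $2$. Rooms of size one are *leaves*. The children of a room are its subrooms of the next smaller size.

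The smallest size above one is at most $\nu B$, because $\Lambda/B^m\le\nu B$. Every larger room has exactly $B$ children.

For $p\le q$, the *letter* $(p,q)$ stands for the state $(-u_p,\gamma_p,u_q,\gamma_q)$. We attach a word $W(I)$ to each room $I$. Leaf $q$, that is $(q-1,q]$, has the word $(q-1,q-1)(q,q)$.

For a larger room $I=(i,i+n]$, concatenate the following *segments*, one for each child $I'=(q^-,q^+]$, in order:

$$(i,q^-)^{\,r|W(I')|}\ \ W(I')\ \ (i,q^+)^{\,(n+1-r)|W(I')|}.$$

Powers denote repetition. The *offset* $r$ of each child is uniform on $\{1,\dots,n\}$, independently of everything else. Word lengths are not random.

Place the letters of the root word $W$ at equally spaced times from $h$ to $2h$. Join consecutive letters by straight moves in state space, each traversed with a fixed smooth monotone step that is flat at both ends. Only three kinds of change occur.

- **Entry**, $(i,q)\to(q,q)$. First move $c$ to $\gamma_q$ while raising $a$ by $\|\gamma_q-\gamma_i\|_1$, which is open. Then lower $a$ to $-u_q$, which is closed.
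- **Advance**, $(q-1,q-1)\to(q,q)$. This is one closed move.
- **Exit**, $(p,q)\to(i,q)$ with $i\le p$. This is one open move, by (8). Its cone function depends only on $\gamma_p$ and $\gamma_i$.

Conditions 1–3 of admissibility follow.

For condition 4, the product of the room sizes is at most

$$2\prod_{k=1}^m\nu\kappa_3^{k/(m+1)}=2\kappa_2^{m/2}.$$

A segment is $n+2\le2n$ times as long as its child's word, and there are at most $H$ sizes above one. Hence $|W|\le CM^2\kappa_2^{m/2}$. Since $M\le\kappa_2$ and $1/h\le100\kappa_2$, we may take $V=\kappa_2^{m/2+3}$. Then $\kappa_2V^2=\kappa_2^{m+7}\le\kappa_1$, so Lemma 4 applies.

### B.4 What one query reveals

Fix $1\le p\le M/2$. Let $\mathcal H_p$ consist of the summands of $\gamma_0,\dots,\gamma_p$ and the offsets of all rooms that meet $[1,p]$. We define a *reference oracle* that depends only on $\mathcal H_p$.

Up to the time of the last letter of leaf $p$, the reference oracle answers truthfully.

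For a later time $t$, let $I=(i,i+n]$ be the smallest room containing $p$ whose word spans $t$. Let $I'=(q^-,q^+]$ be the child whose segment contains $t$. Times between segments are assigned to the preceding segment, and times after $2h$ to the last segment of the root.

The reference oracle answers with the cone function (6). If $t$ lies in the exit from the child containing $p$, it uses the true $(a,c)$, which $\mathcal H_p$ determines. Otherwise it uses $(a,c)=(-u_i,\gamma_i)$.

By (8) and Lemma 4, the reference oracle never returns a value below $-0.6$. Let $\pi_p(x)$ be the probability, given $\mathcal H_p$, that the true and reference answers at $x$ differ.

**Lemma 5.** For every realization and every $x$, we have $\sum_{p\le M/2}\pi_p(x)\le C\ell^{5/2}$.

*Proof.* The answers can differ in only two ways.

First, $I'$ may come after leaf $p$, with $t$ lying in its word, its entry or its exit. The offset of $I'$ is independent of $\mathcal H_p$, and at most two of its values allow this. The probability is at most $2/n$.

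Second, the well may have index $q\in\{q^-,q^+\}$ with $q\ge p$, and $Z<\frac32A$. In this case

$$A\le C(h+u_q-u_i)+\|z-\gamma_q\|_1\le C(h+u_q-u_i)+Z/3.$$

Hence $Z\le CD$, where $D=h+u_q-u_i$. This confines coordinate $k\in\{2,3\}$ of $\gamma_q$ to an interval of length $C\sqrt{D/\kappa_k}$.

Write $\sigma=\sigma_q$. Since $q$ is a multiple of the child size, $n\le B\max\{\nu,\sigma\}$. Also $h\le C\varrho\nu$ by (7), and $u_q-u_i\le C\varrho(n\ell+\sigma)$. Therefore

$$D\le C\varrho\ell B\max\{\nu,\sigma\}.$$

Now fix the realization and $x$. As $p$ varies, at most $\ell$ rooms $I$ occur, and each determines its pair $q^\pm$. For one room, the first case contributes at most $2$ in total, and so do the terms with $p=q$.

For the terms with $p<q$ we use (9). If $\sigma\ge\nu$, we use both coordinates. These terms sum to at most

$$\sum_{p<q}\frac{CD}{\Lambda\varrho^2\max\{\sigma,q-p\}^2}\le\frac{CD}{\Lambda\varrho^2\sigma}\le\frac{C\ell B}{\Lambda\varrho}\le C\ell.$$

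If $\sigma<\nu$, we use only coordinate 2. Since $\nu/\kappa_2=1/\Lambda$, they sum to at most

$$\sum_{p<q}\frac{C\sqrt{D/\kappa_2}}{\varrho(q-p)}\le C\ell\sqrt{\frac{\ell B}{\Lambda\varrho}}\le C\ell^{3/2}.$$

Summing over the rooms completes the proof. ∎

### B.5 Proof of Proposition 2

**The case $\beta>9$.** Only (c) remains. By averaging [13], we may fix the algorithm's random seed. Suppose that it makes $n$ queries.

Given $\mathcal H_p$, draw two instances $F$ and $F'$ independently. Run the algorithm against the reference oracle, extending it arbitrarily to inconsistent answers. Let $\tau$ and $\tau'$ be the first queries at which $F$ and $F'$, respectively, disagree with that oracle.

Seeing a value below $-0.7$ on $F$ requires $\tau\le n$. By symmetry,

$$\mathbb P(\tau\le n)\le2\,\mathbb P(\tau\le n,\ \tau\le\tau').$$

On the last event, query $\tau$ is also one of the queries $x'_1,\dots,x'_n$ of the true run on $F'$. Given $\mathcal H_p$, those queries are independent of $F$. Hence

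$$\mathbb P(\text{success})\le2\,\mathbb E\sum_{k\le n}\pi_p(x'_k).$$

The right side is an expectation over the instance $F'$ alone, whose law does not depend on $p$. Average over $p\le M/2$ and apply Lemma 5. The success probability is then at most $Cn\ell^{5/2}/M$.

We may therefore take $N_0=M/(C\ell^{5/2})$. Since $B\le2\kappa_3^{1/(\beta-7)}$, this has the required size.

**The case $\beta\le9$.** We need $N_0=\tilde\Omega(\sqrt{\kappa_2})$, and we adapt the planar argument of [4]. Use Sections B.1 and B.2 with $\kappa_3$ replaced by $1$ and with $B=1$. Then $h=1/100$ and $1/\varrho\le C\sqrt{\kappa_2}$.

Join the states $(u_q,\gamma_0,u_q,\gamma_q)$, for $0\le q\le M$, by straight moves. Give move $q$ the duration $h(u_q-u_{q-1})$. The initial state is closed and all moves are open. The curve is admissible with $V=1$.

Given the summands of $\gamma_0,\dots,\gamma_p$, let the reference oracle answer truthfully through move $p$, and with (6) afterwards. Again it never returns a value below $-0.6$.

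Suppose that $t$ lies in move $q$, where times after $2h$ count as move $M$. If $p\ge q$ and $t\le2h$, the answers agree. In general, a disagreement forces $|z_2-\gamma_2(t)|\le C/\sqrt{\kappa_2}$, where $\gamma_2(t)$ is the $z_2$-coordinate of the well's center.

For $p<q-1$, let $j$ be the highest digit in which $p$ and $q-1$ differ. The center is a convex combination of $\gamma_{q-1}$ and $\gamma_q$. It therefore contains an unrevealed summand of level $j$ with weight at least $1/2$. By (9), $\pi_p\le C/(q-1-p)$.

Thus $\sum_p\pi_p\le C\ell$, and the coupling above gives $N_0=M/(C\ell)$. ∎

## C Lower bound with a large bulk

### C.1 Chaining independent copies

**Lemma 6.** Let $T\ge1$ be an integer and $n=\lceil C\log(2T\kappa_2)\rceil$. There is a random $C^2$ function $G$ on $\mathbb R^3\times(\mathbb R^n)^T$ such that:

- its Hessian lies between $\pm C\operatorname{Diag}(\kappa_1,\kappa_2,\kappa_3,\mathbf I)$;
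- $G(0)-\inf G\le CT$;
- an algorithm with at most $TN_0/2$ queries finds a point with $\|\nabla G\|\le0.1$ with probability at most $3/8$.

*Proof.* Draw independent copies $F_1,\dots,F_T$ from Proposition 2, and independent uniform unit vectors $v_1,\dots,v_T\in\mathbb R^n$.

Let $\Psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let $\zeta$ be smooth and nonincreasing, equal to $1$ on $(-\infty,-0.9]$ and to $0$ on $[-0.7,\infty)$. Define $P$ and $U$ by

$$P(0)=U(0)=0,\qquad P'(y)=(2|y|-1)_+^2,\qquad U'(r)=\Psi(r-3).$$

For blocks $w_j\in\mathbb R^n$, put

$$y_j=\big(1-\Psi(\|w_j\|-4)\big)\langle v_j,w_j\rangle\in[-6,6],\qquad y_0=2,\qquad y_{T+1}=0.$$

Set $\omega_j=\Psi(y_{j-1})(1-\Psi(y_j))$ and $S=\sum_j\omega_j$. All sums run over $1\le j\le T$. Define

$$\begin{aligned}G={}&F_0(x)+(1-\Psi(S))\sum_j\omega_j\Big[F_j(x)-F_0(x)-(y_j+6)\,\zeta(F_j(x))\Big]\\&-\sum_j\big[C_1P(y_j)+y_j\Psi(y_{j+1})\big]+C_2\sum_jU(\|w_j\|),\end{aligned}$$

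where the absolute constants $C_1$ and $C_2$ are chosen below.

*Smoothness and gap.* Rescale $x_i$ by $\sqrt{\kappa_i}$. We use the standard inequality $\|\nabla g\|^2\le2(g-\inf g)\sup\|\nabla^2g\|$, which follows from one gradient step [10].

With Proposition 2(a), it shows that each bracket in the first line has bounded value, gradient and Hessian in $(x,y)$. It also gives $\|\nabla\omega_j\|^2\le C\omega_j$.

Each $y_j$ occurs in at most two terms of that sum. So on $\{S\le2\}$, both the sum and $S$ have bounded value, gradient norm and Hessian operator norm. For the mixed $(x,y)$ block, this follows from Cauchy–Schwarz and

$$\sum_j\big(\|\nabla\omega_j\|^2+\omega_j^2\big)\le CS.$$

The factor $1-\Psi(S)$ vanishes elsewhere. The first sum in the second line has a bounded tridiagonal Hessian in $y$.

Every partial derivative in $y_j$ is bounded, and so are the first two derivatives of $w_j\mapsto y_j$ and $w_j\mapsto U(\|w_j\|)$. The chain rule now gives the Hessian bound. The gap is at most $CT$, because $F_0$ and $U$ are nonnegative and the other terms are $O(T)$.

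*Stationary points.* Let $c_j$ be minus the partial derivative in $y_j$ of the formula for $G$, holding the terms $U(\|w_j\|)$ fixed. Choose $C_1$ so large that $c_j\ge1$ whenever $|y_j|\ge1$. For $|y_j|<1$,

$$c_j=C_1P'(y_j)+\Psi(y_{j+1})+(1-\Psi(S))\,\omega_j\,\zeta(F_j(x))\ge0.\tag{10}$$

Then choose $C_2$ so large that $\|\nabla_{w_j}G\|\ge1$ whenever $\|w_j\|\ge5$.

Suppose that $\|\nabla G\|\le0.1$. Then every $\|w_j\|<5$, and

$$\nabla_{w_j}G=-c_jv_j+\rho_j\frac{w_j}{\|w_j\|},$$

where $\rho_j\ge0$ and the last term is absent unless $\|w_j\|>4$. If $y_j\le2$ and this term is present, the two unit vectors have inner product at most $1/2$. So $y_j\le2$ implies $\|\nabla_{w_j}G\|\ge\frac{\sqrt3}2c_j$, and hence $c_j<1$.

Each index is therefore *on*, with $y_j>2$, or *off*, with $|y_j|<1$ and $c_j<1$. By (10), an off index cannot be followed by an on index.

Suppose that some index is off, and let $j$ be the first. Then $S=\omega_j=1$, and

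$$\nabla_xG=\big(1-(y_j+6)\,\zeta'(F_j(x))\big)\nabla F_j(x).$$

The scalar factor is at least one, so Proposition 2(b) gives $\zeta(F_j(x))=1$. Then (10) gives $c_j\ge1$, a contradiction. In particular, $\|\nabla G\|\le0.1$ forces $y_T>2$.

*Query complexity.* We simulate the oracle in stages. In stage $j$, the simulator knows $F_l$ and $v_l$ for $l<j$. It answers as if $|y_l|\le1/2$ for every $l\ge j$, making one query to $F_j$ each time.

Under that condition, the answer does not depend on $F_l$ or $v_l$ for $l>j$. It depends on $v_j$ only if $F_j(x)<-0.7$. When that happens, the simulator learns $F_j$ and $v_j$, answers the query, and starts stage $j+1$.

In the simulated run, each vector not yet learned is independent of the current query. For $\|w\|\le6$, the spherical cap bound [5] gives $\mathbb P(|\langle v_l,w\rangle|>1/2)\le2e^{-n/288}$. Take a union bound over all queries and indices. With probability at least $7/8$, the condition always holds and the simulation is exact. On that event, reaching $y_T>2$ requires completing all $T$ stages.

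By Proposition 2(c), each stage is completed within $N_0$ queries with probability at most $1/8$. Completing all stages within $TN_0/2$ queries requires at least $T/2$ such short stages. By Markov's inequality, this has probability at most $1/4$. The success probability is therefore at most $3/8$. ∎

### C.2 Proof of Theorem 2

Put $T=\lfloor\mu\Delta/(C_0\varepsilon^2)\rfloor\ge1$. In case (i), let $G=F$ be the function from Proposition 2. In case (ii), take $G$ from Lemma 6. For large $C_0$, the hypothesis of case (ii) supplies the required $3+Tn$ eigenvalues of size at least $\mu$.

Let $C_*$ bound the constants in the Hessian and gap estimates for $G$. On the leading coordinates define

$$f(x)=\frac{100\,C_*\varepsilon^2}\mu\,G\left(\frac{\mu x}{10\,C_*\varepsilon}\right),$$

and let $f$ be constant in the other coordinates.

Then $-\mathbf L\preceq\nabla^2f\preceq\mathbf L$. The gap is at most $100C_*^2T\varepsilon^2/\mu$, which is at most $\Delta$ once $C_0\ge100C_*^2$. Moreover, $\|\nabla f\|\le\varepsilon$ exactly when $\|\nabla G\|\le0.1$.

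With at most $TN_0/2$ queries, every algorithm succeeds with probability below $1/2$ on this random function, and hence on some fixed realization. Thus $N^\pm\ge TN_0/2$. Substituting $T$ and $N_0$, and using $\mu\Lambda=\sqrt{\lambda_2\lambda_3}$, gives the theorem. ∎
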